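# Fast Rates for Regression Trees: Selecting the Size Has a Quadratic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

For nested, convex, finite-dimensional models and squared loss, complexity penalization is known to match the risk of the best function in every model, up to a remainder nearly linear in the dimension. We ask how much of this survives for regression trees with bounded labels and $d$ binary features. The trees with at most $k$ leaves form classes that are nested but not convex, and the natural target is a remainder of order $k\log d/n$. We show that, for large $k$ and $k^{C\log\log k}\le d\le n$, the correct order is $k^2\log d/n$. There is a single distribution under which, with high probability, the empirical risk minimizers of *all* sizes fall short of the best $k$-leaf tree by this amount. Hence no rule for choosing among them does better, even if it knows the distribution. A penalty quadratic in the number of leaves attains this remainder for every $k$ and every distribution. Smaller penalties are worse. When $d=n$, a penalty with exponent $a\in(1,2)$ has a worst-case remainder with exponent exactly $a/(a-1)$, and the usual linear penalty can miss the best tree of a bounded size by $n^{-\varepsilon}$, for any fixed $\varepsilon>0$.

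## 1 Introduction

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent pairs with a common distribution on $\{0,1\}^d\times[-1,1]$, where $d\ge2$. A predictor $f$ has risk $R(f)=\mathbf E(Y-f(X))^2$ and empirical risk $\hat R(f)=n^{-1}\sum_i(Y_i-f(X_i))^2$. Given classes $\mathcal F_1,\mathcal F_2,\ldots$, let $f_j^*$ minimize $R$ and let $\hat f_j$ minimize $\hat R$ over $\mathcal F_j$. Complexity penalization, with penalties $p_j$, returns
$$f_n=\hat f_{\hat m},\qquad \hat m\in\arg\min_j\big(\hat R(\hat f_j)+p_j\big).$$
Ties may be broken arbitrarily throughout.

Our subject is the size of the remainders $r_k$ in oracle inequalities with leading constant one,
$$R(f_n)\le\inf_k\big(R(f_k^*)+r_k\big).\tag{1}$$
Such an inequality is informative even when the approximation error of $\mathcal F_k$ is much larger than its estimation error. Individual empirical risks fluctuate on the scale $n^{-1/2}$, but Bartlett (2008, Theorem 4) showed that much smaller remainders are possible.

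**Theorem 1 (Bartlett).** *Let the classes $\mathcal F_k$ be nested, let $\epsilon_k$ be positive and nondecreasing, and take $p_k=7\epsilon_k/2$. Then (1) holds with $r_k=9\epsilon_k$ on the event that, for all $k$ and $f\in\mathcal F_k$,*
$$R(f)-R(f_k^*)\le2\big(\hat R(f)-\hat R(f_k^*)\big)+\epsilon_k,\qquad \hat R(f)-\hat R(f_k^*)\le2\big(R(f)-R(f_k^*)\big)+\epsilon_k .$$

For bounded convex classes of dimension $k$, this event has high probability with $\epsilon_k$ of order $k\log n/n$.

Regression trees (Breiman et al., 1984) lie just outside the scope of this theorem. Each internal node of a tree tests one coordinate, and each leaf carries a value in $[-1,1]$. From now on, $\mathcal F_j$ is the set of functions computed by trees with at most $j$ leaves. Fixing the tests and varying the leaf values gives a convex class, so Theorem 1 applies along any fixed sequence of successive refinements. Any two of these convex classes lie in a third, but they are not totally ordered. Grouping them into the classes $\mathcal F_j$ restores the order and loses convexity.

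The available oracle inequalities for trees use a penalty linear in the number of leaves and multiply the approximation error by a factor larger than one (see Donoho, 1997, and Chatterjee and Goswami, 2021, for fixed designs). For random designs, the following is a special case of Theorem 3.1 of Xu et al. (2026), who allow threshold splits on $[0,1]^d$. Here $R^*$ is the Bayes risk.

**Theorem 2 (Xu, Ghosh and Tan).** *There is a constant $C$ such that, for $x\ge0$, $0<\delta<1$ and $\lambda\ge C(\log(nd)+x)/(\delta n)$, the penalty $p_j=\lambda j$ gives, with probability at least $1-e^{-x}$,*
$$R(f_n)-R^*\le\frac{1+\delta}{1-\delta}\,\min_{k\le n}\big(R(f_k^*)-R^*+2\lambda k\big).$$

When the approximation error is of constant order, the best choice of $\delta$ turns this into (1) with a remainder that decays roughly as $n^{-1/2}$. On the other hand, for any given $k$, the aggregation methods of Audibert (2007) and Lecué and Mendelson (2009), applied to a discretization of $\mathcal F_k$, have risk $R(f_k^*)+O(k\log(nd)/n)$. So there is no statistical obstacle to a remainder like that of Theorem 1. Can it be obtained by choosing the size of the tree well?

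Known lower bounds do not decide this. Those for selection from a finite class (for example, Juditsky et al., 2008) depend on the midpoint of two candidates being unavailable, whereas the union of our classes is convex and contains the regression function. The impossibility theorem of Arlot and Bartlett (2011) concerns two models that are not nested. Tan et al. (2022) show that trees are inefficient for additive regression functions. Our examples are also additive in two groups of variables, but their bounds are relative to $R^*$ and ours are relative to the best tree.

This note shows that in high dimension the answer is no, and identifies what can be achieved. No choice of size gives a remainder of smaller order than $k^2\log d/n$, provided $k$ is large and $k^{C\log\log k}\le d\le n$. That remainder is always attainable, with a quadratic penalty. Thus the $1/n$ rate of Theorem 1 extends to trees, but its dependence on complexity does not.

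## 2 Lower bounds and oracle inequalities

Write $N=\min\{n,d\}$. The main result concerns the whole sequence of empirical minimizers.

**Theorem 3.** *There is a universal constant $C$ with the following property. Suppose that $k\ge2$, $C/\log k\le\alpha\le1/2$ and $N\ge k^{C\log(1/\alpha)}$. Then there is a distribution under which, with probability at least $1-1/N$,*
$$\inf_{j\ge1}R(\hat f_j)\ \ge\ R(f_k^*)+\frac{k^{2-\alpha}\log N}{n}.$$
*In particular, if $k\ge e^{2C}$ and $N\ge k^{C\log\log k}$, the last term can be taken to be $e^{-C}k^2\log N/n$.*

The infimum over $j$ is inside the probability. The theorem therefore applies to every rule that returns one of the $\hat f_j$, including data-dependent penalties, cross-validation of the size, and an oracle that knows the distribution. The trees are allowed to be arbitrarily large.

The next theorem, with $a=2$, matches this bound up to a constant factor when $k^{C\log\log k}\le d\le n$ and $k$ is large.

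**Theorem 4.** *Let $1<a\le2$ and $p_j=j^a\log d/n$. There is a constant $C_a$, depending only on $a$, such that for every distribution and every $x>0$, with probability at least $1-e^{-x}$,*
$$R(f_n)\le\inf_k\left(R(f_k^*)+C_a\,\frac{k^{a/(a-1)}\log d+kx}{n}\right).$$

The remainder gets worse as the penalty gets smaller, and its exponent diverges as the penalty approaches the linear one. This is the true behavior of the method.

**Theorem 5.** *For each $\varepsilon\in(0,1)$ there are positive constants $c,C,N_0$ with the following property. Let $N\ge N_0$ and $p_j=jq_j\log N/n$, where $q_j$ is positive and nondecreasing. Suppose that the integers $m$ and $k=\lceil Cq_m\rceil$ satisfy*
$$1\le q_m\le N^c,\qquad k\le m\le N^{1-\varepsilon}.$$
*Then there is a distribution under which, with probability at least $1-1/N$,*
$$R(f_n)\ge R(f_k^*)+c\,p_m .$$

To see what this says, take $d=n$.

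- For $q_j=j^{a-1}$ with $1<a<2$, the conditions hold for all $m$ between a constant and a small power of $n$. Then $p_m$ is of order $k^{a/(a-1)}\log n/n$, so the exponent in Theorem 4 is exact.
- For a linear penalty, $q_j=q$ with $q\ge1$ fixed, take $m=\lfloor n^{1-\varepsilon}\rfloor$. For large $n$ we get $R(f_n)\ge R(f_k^*)+n^{-\varepsilon}$, where $k$ depends only on $q$ and $\varepsilon$. So the penalty suggested by Theorem 1 gives no polynomial rate that holds for all $k$, and the leading factor in Theorem 2 cannot be replaced by one.

The idea behind both lower bounds is as follows. Think of the inputs as the cells of a table with $w$ columns, where $w$ is of order $k$, and of the regression function as a row effect plus a column effect. Start from the tree that fits the column effect. With $w$ further leaves, it can fit both effects in one row, gaining about $\beta/n$, say. With one further leaf, it can instead exchange the column effect for the row effect in that row. We make this exchange slightly harmful. In the luckiest rows, however, noise makes it appear to gain about $\sqrt{\beta\log N}/n$. As long as $\beta$ is at most a small multiple of $w^2\log N$, this exceeds the gain per leaf, $\beta/(nw)$, of the useful refinement. The empirical minimizer therefore spends its leaves on harmful exchanges. For Theorem 3 we use $O(\log\log k)$ levels of rows, so that whenever the misleading rows of one level are used up, a much larger supply is available at the next.

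The distributions in Theorems 3 and 5 depend on $n$, $d$ and $k$, and we have not tried to make the constants small. Both theorems also apply to threshold splits on $[0,1]^d$, since binary features are a special case. They do not cover greedily grown trees, or penalties that distinguish between trees of the same size.

## 3 Proofs

We use the fact that there are at most $(4d)^j$ ways to choose the shape and tests of a tree with at most $j$ leaves on $d$ coordinates.

### 3.1 The construction

Let $\ell=\log N$, and assume that $N$ exceeds a sufficiently large universal constant. The parameters are a power of two $w\ge2$, a number $H$, and, for *levels* $r=1,\ldots,J$,
$$0<\delta_1\le\cdots\le\delta_J\le1,\qquad t_1\ge\cdots\ge t_J\ge1,\qquad\text{integers }m_r\ge6\ell .$$
Define
$$\beta_r=\frac{t_r}{\delta_r^2},\qquad D_r=m_r\lceil e^{18t_r}\rceil,\qquad S_r=\sum_{i<r}D_i\beta_i,$$
and put $D=\sum_rD_r$, $S=S_{J+1}$ and $\theta=S/H$. The $\beta_r$ are nonincreasing and at least one, so $D\le S$. We require
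$$\max\{w,\ell,e^{18t_1}\}\le H,\qquad 4SH^7\le N.\tag{2}$$

Set $b=H^{-3}$. Divide the *rows* $1,\ldots,D$ into levels of sizes $D_1,\ldots,D_J$. Let $U$ equal each row of level $r$ with probability $\beta_r/(nb^2)$, and equal $0$ otherwise. This is possible because
$$\pi:=\Pr(U\ne0)=\frac{S}{nb^2}\le\frac1{4H}.$$
Let $V$ be uniform on $\{0,1\}^{\log_2w}$, and let $\chi(V)\in\{-1,1\}$ be its parity. Let $\xi$ be a uniform random sign, with $U,V,\xi$ independent. Define
$$X=\big(1\{U=1\},\ldots,1\{U=D\},V,0,\ldots,0\big),\qquad Y=g(X)+h(X)+\xi/2,$$
where $g=b\chi(V)$, and $h$ equals $b(1-\delta_r)$ on level $r$ and $0$ on row $0$. By (2), $X$ has at most $N$ nonconstant coordinates and at most $N$ support points, and $|Y|\le1$. Also $g\in\mathcal F_w$.

It is convenient to scale everything by $n$. For functions on $\{0,1\}^d$, put
$$\langle\phi,\phi'\rangle=n\,\mathbf E\,\phi(X)\phi'(X),\qquad\|\phi\|^2=\langle\phi,\phi\rangle,\qquad\|\phi\|_n^2=\sum_i\phi(X_i)^2,\qquad Z(\phi)=\sum_i\xi_i\phi(X_i).$$
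Then $\|h\|^2\le S$. Writing $\psi=f-g$, the true loss and the apparent gain of $f$ relative to $g$ are
$$\begin{aligned}L(f)&=n\big(R(f)-R(g)\big)=\|\psi-h\|^2-\|h\|^2=\|\psi\|^2-2\langle\psi,h\rangle,\\ A(f)&=n\big(\hat R(g)-\hat R(f)\big)=Z(\psi)-\|\psi-h\|_n^2+\|h\|_n^2 .\end{aligned}$$
Thus $\hat f_j$ maximizes $A$ over $\mathcal F_j$.

We begin by showing that a tree with few leaves can gain little over $g$, and must lose if it moves far from $g$. Let
$$G_r(j)=2\left(\frac{j\beta_r}{w}+S_r+\theta\right).$$

**Lemma 6.** *For every level $r$, every $j$ and every $f\in\mathcal F_j$,*
$$L(f)\ge\frac{\delta_r}{2}\|f-g\|^2-G_r(j).$$

*Proof.* A leaf that meets the support has the form $B=\{U\in I,\ V\in Q\}$. Here $Q$ is a subcube, and $I$ either contains row $0$ or is a single nonzero row. The leaf contributes $\|\psi1_B\|^2-2\langle\psi1_B,h\rangle$ to $L(f)$. There are three cases.

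First suppose $0\in I$. On $B$, the function $\psi$ depends only on $V$, and $h$ depends only on $U$. By independence, we may replace $h$ in the inner product by its mean on $B$, which lies in $[0,2b\pi]$. So the contribution is at least $\frac12\|\psi1_B\|^2-2\|2b\pi1_B\|^2$. Over all such leaves, the subtracted terms sum to at most $8nb^2\pi^2=8S\pi\le2\theta$.

Next suppose $I$ is a row of level $i$, and either $i<r$ or $Q$ is a single point. The contribution is at least $\frac12\|\psi1_B\|^2-2\|h1_B\|^2$. The quantities $\|h1_B\|^2$ with $i<r$ sum to at most $S_r$. Each of the others is at most $\beta_i/w\le\beta_r/w$, and there are at most $j$ of them.

Finally suppose $I$ is a row of level $i\ge r$ and $Q$ is not a point. Then $\chi$ has mean zero on $B$. If $y$ is the value of $f$ on $B$,
$$2\langle\psi1_B,h\rangle=2n\Pr(B)(1-\delta_i)by\le(1-\delta_i)\,n\Pr(B)(y^2+b^2)=(1-\delta_i)\|\psi1_B\|^2 ,$$
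so the contribution is at least $\delta_r\|\psi1_B\|^2$. Summing over the leaves completes the proof. □

The next lemma says that the empirical minimizer has a large apparent gain, while a tree with small true loss has a small one.

**Lemma 7.** *With probability at least $1-1/N$, the following hold for all $j$, all levels $r$ and all $f\in\mathcal F_j$.*

*(a) If $2w\le j\le m_r$, then $A(\hat f_j)\ge jt_r/(2\delta_r)-\theta$.*

*(b) $A(f)\le7\sqrt{j\ell}\,\|f-g\|+\max\{-L(f),0\}+\theta$.*

*(c) If $G\ge G_r(j)$ and $L(f)\le G$, then $A(f)\le14\sqrt{j\ell G/\delta_r}+2G$.*

*Proof.* Let $\tau=1/(2H)$. Every support point has expected count at least $H^5$ in the sample. By Chernoff's bound, all counts lie within a factor $1\pm\tau$ of their means, except with probability at most $2Ne^{-H^3/12}\le N^{-2}$. Condition on inputs for which this holds. Then $\big|\|\phi\|_n^2-\|\phi\|^2\big|\le\tau\|\phi\|^2$ for every $\phi$. Since $2\tau\|h\|^2\le\theta$, it follows that
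$$Z(f-g)-(1+\tau)L(f)-\theta\ \le\ A(f)\ \le\ Z(f-g)-(1-\tau)L(f)+\theta .\tag{3}$$

(a) For a row $u$ of level $r$, let $\psi_u=b(1-\chi(V))1\{U=u\}$. Adding $\psi_u$ to $g$ replaces it by the constant $b$ on that row. We have
$$\|\psi_u\|^2=2\beta_r,\qquad L(g+\psi_u)=2\beta_r\delta_r .$$
Call $u$ *misleading* if $Z(\psi_u)\ge4\beta_r\delta_r$.

The variable $Z(\psi_u)/\|\psi_u\|_n$ is a standardized sum of at least $H^6/4$ independent signs, and $\|\psi_u\|_n^2\ge\beta_r$. So $u$ is misleading whenever this variable is at least $4\sqrt{t_r}$. The standard normal upper tail at $z\ge4$ is at least $e^{-z^2}$. By the Berry–Esseen theorem and (2), $u$ is therefore misleading with probability at least
$$e^{-16t_r}-2H^{-3}\ge e^{-16t_r}/2 .$$
These events are independent across rows, and the expected number of misleading rows of level $r$ is at least $m_re^2/2\ge3m_r$. By Chernoff's bound, there are fewer than $m_r$ with probability at most $e^{-2m_r/3}\le N^{-4}$. There are at most $N$ levels, so except with probability $N^{-3}$, every level $r$ has at least $m_r$ misleading rows.

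Choose $j-w$ misleading rows of level $r$, and let $f=g+\sum_u\psi_u$, the sum being over these rows. A tree can test for these rows one after another, and then compute the parity on the remaining inputs. Hence $f\in\mathcal F_j$. The $\psi_u$ have disjoint supports, so (3) gives
$$A(\hat f_j)\ge A(f)\ge(j-w)\big(4-2(1+\tau)\big)\beta_r\delta_r-\theta\ge\frac{jt_r}{2\delta_r}-\theta .$$

(b) Tests of constant coordinates can be removed without changing a tree on the support. So, restricted to the support, $\mathcal F_j-g$ lies in a union of at most $(4N)^j$ linear spaces of dimension at most $j+1$. The $\|\cdot\|_n$-unit sphere of each has a $1/2$-net with at most $5^{j+1}$ points. By Hoeffding's inequality, $Z$ exceeds $\sqrt{10j\ell}$ at a given net point with probability at most $N^{-5j}$. Thus, except with probability $\sum_j(4N)^j5^{j+1}N^{-5j}\le N^{-2}$, for all $j$ and $f\in\mathcal F_j$,
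$$Z(f-g)\le2\sqrt{10j\ell}\,\|f-g\|_n\le7\sqrt{j\ell}\,\|f-g\| .$$
Now apply (3). The three exceptional probabilities sum to at most $1/N$.

(c) Lemma 6 gives $\|f-g\|^2\le4G/\delta_r$ and $-L(f)\le G$. Since also $\theta\le G$, the claim follows from (b). □

### 3.2 Proof of Theorem 3

Let $\gamma=10^{-3}$ and $\kappa=k^{\alpha/3}$, and let $w$ be the power of two in $(k/16,k/8]$. The hypotheses give $N\ge k\ge e^{2C}$ and $e^{C/3}\le\kappa\le k^{1/6}$. By taking $C$ large, we may therefore assume that $\kappa$, $w$ and $N$ exceed any given universal constant, and that $\kappa\le w/14$.

Put $\kappa_r=\min\{\kappa^{(5/4)^{r-1}},w\}$, and let $J\ge2$ be the first index with $\kappa_J=w$. Choose
$$\delta_r=\frac{\kappa_r}{w},\qquad t_r=1+\gamma\ell2^{-r},\qquad m_r=\big\lceil w^2\ell e^{18t_r}(S_r+1)\big\rceil,\qquad H=N^{1/10}.$$
The definition of $m_r$ is recursive, since $S_r$ involves only earlier levels. Note that $t_r\le\ell$ and $m_r\ge6\ell$.

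We first verify (2). Since $\kappa_{J-1}<k$, we have $(5/4)^{J-2}<3/\alpha$, and so
$$J\le16\log(1/\alpha)\le16\log\ell .$$
Hence $w^J\le N^{16/C}$ and $\ell^J\le\exp(16\log^2\ell)$. From $\beta_r\le w^2\ell$ and $D_r\le4w^2\ell e^{36t_r}(S_r+1)$ we get
$$S_{r+1}+1\le5w^4\ell^2e^{36t_r}(S_r+1).$$
For $C$ large, this yields
$$S\le(5e^{36}w^4\ell^2)^JN^{36\gamma}\le N^{1/20}.$$
Moreover, $w$, $\ell$ and $e^{18t_1}=e^{18}N^{9\gamma}$ are at most $H$. So (2) holds, and $\theta\le1$. We work on the event of Lemma 7.

The main step is to show that no empirical minimizer of size at least $2w$ is as good as $g$.

**Lemma 8.** *On this event, $L(\hat f_j)>0$ for every $j\ge2w$.*

*Proof.* Suppose that $L(\hat f_j)\le0$.

Consider first $j\le m_J$. Let $r$ be the least index with $j\le m_r$, and let $s=\max\{r-1,1\}$. Then $j\ge w(S_s+1)$, because $j>m_s$ if $r\ge2$, and $S_s=0$ if $r=1$. Therefore
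$$G_s(j)\le\frac{4j\beta_s}{w}\le\frac{4jw\ell}{\kappa_s^2}.$$
Apply Lemma 7(c) at level $s$, with $G$ equal to the right side. Since $\kappa_r\le\kappa_s^{5/4}$,
$$A(\hat f_j)\le28jw\ell\kappa_s^{-3/2}+8jw\ell\kappa_s^{-2}\le36jw\ell\kappa_r^{-6/5}.$$
On the other hand, Lemma 7(a) at level $r$ gives
$$A(\hat f_j)\ge\frac{jw}{2\kappa_r}\big(1+\gamma\ell2^{-r}\big)-1\ge\gamma2^{-r-1}jw\ell\kappa_r^{-1}.$$
Together these imply $\kappa_r^{1/5}\le72\cdot2^r/\gamma\le(144/\gamma)^r$. But $s<J$, so
$$\kappa_r\ge\kappa_s=\kappa^{(5/4)^{s-1}}\ge\kappa^{r/4}.$$
This is a contradiction once $\kappa>(144/\gamma)^{20}$.

Now consider $j>m_J$. Since $\delta_J=1$, the function $h$ vanishes on level $J$, so $\|h\|^2\le S_J$. Thus $-L(\hat f_j)\le S_J$, and $L(\hat f_j)\le0$ implies $\|\hat f_j-g\|\le2\sqrt{S_J}$. On the support, $\hat f_j$ agrees with a tree that has one leaf for each of the $w(D+1)$ support points. Also
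$$D+1\le S_J+1+D_J\le3m_Je^{18t_J}.$$
Applying Lemma 7(b) to that tree, and using the definition of $m_J$,
$$A(\hat f_j)\le14\sqrt{3w\ell e^{18t_J}m_JS_J}+S_J+1\le\frac{26m_J}{\sqrt w}.$$
But Lemma 7(a) gives $A(\hat f_j)\ge A(\hat f_{m_J})\ge m_J/2-1$, which is a contradiction for large $w$. □

For the remaining sizes $j<2w$, Lemma 6 gives
$$L(\hat f_j)\ge-G_1(2w)\ge-4\beta_1-2\ge-5\beta_1 .$$
So $L(\hat f_j)\ge-5\beta_1$ for every $j$.

Now let $I$ consist of seven rows of level $1$, and let $f=g+h1\{U\in I\}$. This function lies in $\mathcal F_{8w}\subseteq\mathcal F_k$. Since $\delta_1\le1/14$,
$$L(f_k^*)\le L(f)=-7(1-\delta_1)^2\beta_1\le-6\beta_1 .$$
Hence, for every $j$,
$$n\big(R(\hat f_j)-R(f_k^*)\big)\ge\beta_1\ge\frac{\gamma k^2\ell}{512\,\kappa^2}\ge\frac{k^2\ell}{\kappa^3}=k^{2-\alpha}\ell .$$
The last assertion of the theorem is the case $\alpha=C/\log k$. □

### 3.3 Proof of Theorem 5

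One level suffices. Let $\gamma=\varepsilon/300$, $c=\gamma/10^4$, $C=600/(\gamma c)$ and $q=q_m$. Let $w$ be the power of two in $(k/4,k/2]$, and take
$$J=1,\qquad t_1=\gamma\ell,\qquad\delta_1=\frac{\gamma}{6q},\qquad m_1=m\lceil6\ell\rceil,\qquad H=N^{30\gamma}.$$
Then $\beta_1=36q^2\ell/\gamma$. Since $q\le N^\gamma$, for $N_0$ large enough we have $t_1\ge1$, $\max\{w,\ell,e^{18t_1}\}\le H$ and $S\le mN^{21\gamma}$. Hence $\theta\le m$ and $4SH^7\le4N^{1-69\gamma}\le N$, so (2) holds.

On the event of Lemma 7, part (a) gives
$$A(\hat f_m)\ge3mq\ell-m\ge2np_m .$$
Put $j=\max\{m,\hat m\}$, so that $f_n\in\mathcal F_j$. By the definition of $\hat m$ and the monotonicity of the sequence $(q_i)$,
$$A(f_n)\ge A(\hat f_m)-np_m+np_{\hat m}\ge np_m+np_{\hat m}\ge jq\ell .\tag{4}$$
Let $G=cjq\ell$. Since $w>Cq/4$, for $\ell\ge4/c$ we have
$$G_1(j)\le\frac{288\,jq\ell}{\gamma C}+2j\le G .$$
If $L(f_n)\le G$, Lemma 7(c) would give
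$$A(f_n)\le\big(14\sqrt{6c/\gamma}+2c\big)jq\ell<jq\ell,$$
contradicting (4). Therefore $R(f_n)-R(g)>G/n\ge cp_m$. Since $g\in\mathcal F_w\subseteq\mathcal F_k$, the theorem follows. □

### 3.4 Proof of Theorem 4

The distribution is now arbitrary. We write $P$ and $P_n$ for true and empirical means, and $C$ for universal constants that may change from line to line. The first ingredient is a standard localized deviation bound.

**Lemma 9.** *Fix $g:\{0,1\}^d\to[-1,1]$ and $z>0$. With probability at least $1-e^{-z}$, for all $j$, all $f\in\mathcal F_j$ and all $K\ge1$,*
$$R(f)-R(g)\le\hat R(f)-\hat R(g)+\frac{P_n(f-g)^2}{K}+CK\,\frac{j\log d+z}{n}.$$

*Proof.* We use the following case of Theorem 2.1 of Bartlett et al. (2005). If the functions in a class $\Phi$ take values in $[-4,4]$ and have variance at most $\rho$, then with probability at least $1-e^{-v}$,
$$\sup_{\phi\in\Phi}(P-P_n)\phi\le4\,\mathbf E\sup_{\phi\in\Phi}\frac1n\sum_i\sigma_i\phi(X_i,Y_i)+\sqrt{\frac{2\rho v}{n}}+\frac{32v}{3n},$$
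where the $\sigma_i$ are independent uniform signs.

Fix the shape and tests of a tree with at most $j$ leaves. Let $W$ be the span of $g^2$, $yg$, and the functions $1_B$, $y1_B$, $g1_B$ for the leaves $B$. Its dimension is at most $3j+2$. Take
$$v=z+j\log(8d),\qquad\rho=\frac{3j+2+v}{n},\qquad\Phi=\{\phi\in W:\ |\phi|\le4,\ P\phi^2\le\rho\}.$$
Expanding in an $L_2(P)$-orthonormal basis and applying the Cauchy–Schwarz inequality bounds the expectation above by $\sqrt{\rho(3j+2)/n}\le\rho$. Since $\Phi$ is symmetric, with probability at least $1-e^{-v}$ we have $|(P-P_n)\phi|\le17\rho$ on $\Phi$. By rescaling,
$$|(P-P_n)\phi|\le17\Big(\sqrt{\rho P\phi^2}+\rho\Big)\qquad\text{for all }\phi\in W\text{ with }|\phi|\le4 .$$
Summed over all trees and all $j$, the failure probability is at most $e^{-z}$.

For $f$ computed by the given tree, both $(y-f)^2-(y-g)^2$ and $(f-g)^2$ belong to $W$, and both are bounded in absolute value by $\min\{4,4|f-g|\}$. So for each of them, and every $K\ge1$,
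$$|(P-P_n)\phi|\le\frac{P(f-g)^2}{2K}+CK\rho .$$
For the second function, $K=1$ gives $P(f-g)^2\le2P_n(f-g)^2+C\rho$. Substituting this into the bound for the first function proves the lemma. □

It remains to control $P_n(f_n-g)^2$, which is where convexity would normally be used. As in the analysis of aggregation (Audibert, 2007; Lecué and Mendelson, 2009), we compare with the midpoint of $f_n$ and $g$. The midpoint may need too many leaves, so we make the comparison one leaf at a time.

**Lemma 10.** *For any nondecreasing penalties and any $g\in\mathcal F_k$,*
$$P_n(f_n-g)^2\le2\big(\hat R(g)-\hat R(f_n)\big)+4\hat m\,(p_{\hat m+k}-p_{\hat m}).$$

*Proof.* For a leaf $B$ of $f_n$, let $f_B=f_n+\frac12(g-f_n)1_B$. Attaching the tree of $g$ at $B$ shows that $f_B\in\mathcal F_{\hat m+k}$. By the definition of $\hat m$,
$$\hat R(f_n)-\hat R(f_B)\le p_{\hat m+k}-p_{\hat m}.$$
There are at most $\hat m$ leaves, and the left sides sum to
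$$\hat R(f_n)-\hat R\Big(\frac{f_n+g}{2}\Big)=\frac{\hat R(f_n)-\hat R(g)}{2}+\frac{P_n(f_n-g)^2}{4}.$$
Rearranging gives the claim. □

Apply Lemma 9 with $g=f_k^*$ and $z=x+k$, for every $k$. All these bounds hold together with probability at least $1-e^{-x}$. Fix $k$, and write $m=\hat m$ and $\Gamma=\hat R(f_k^*)-\hat R(f_n)$. The definition of $\hat m$ gives $\Gamma\ge p_m-p_k$. Since $1<a\le2$,
$$m\big((m+k)^a-m^a\big)\le2k(m+k)^a\le4k(m^a+k^a),$$
so Lemma 10 gives $P_n(f_n-f_k^*)^2\le2\Gamma+16k(p_m+p_k)$. Taking $K=32k$ in Lemma 9,
$$\begin{aligned}R(f_n)-R(f_k^*)&\le-\Big(1-\frac1{16k}\Big)\Gamma+\frac{p_m+p_k}{2}+Ck\,\frac{m\log d+x+k}{n}\\&\le\frac32p_k+\Big(Ckm-\frac7{16}m^a\Big)\frac{\log d}{n}+Ck\,\frac{x+k}{n}.\end{aligned}$$
By Young's inequality, $Ckm-\frac7{16}m^a\le C_ak^{a/(a-1)}$ for every $m$. Since $k^a\le k^2\le k^{a/(a-1)}$, the theorem follows. □
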